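# Fluctuations of a grid cell SDE system with unconstrained scaling and vanishing correlation radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy networks of grid cells are modelled by reflected SDEs for $N$ columns of $M$ neurons, driven by a noise with correlation radius $\epsilon$. Clini's central limit theorem for their empirical measure requires $\sqrt M N^{-\alpha/d}\to0$ and $\epsilon$ bounded away from zero. Assuming that the noise does not vanish on the reflecting boundary, we remove both restrictions by centring at the lattice mean field law, and we determine when the continuum law can be used instead. Under the same assumption, if $\epsilon\to0$ and either $M\to\infty$ or the data are deterministic, we find Gaussian fluctuations at the finer scale $(M\min\{N,\epsilon^{-d}\})^{-1/2}$ around the mean field evolution of the initial empirical measure. Without the assumption on the noise, the fluctuations still converge in Clini's regime, but the limit can be non-Gaussian.

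## 1 Introduction

Grid cells [9] encode the position of an animal through spatially periodic firing. A Fokker–Planck model for the effect of noise on their network was proposed in [2] and derived from a particle system in [1]. The fluctuations of that system were then studied by Clini [5], whose main theorem we improve here.

Divide the cortex $Q=[0,1]^d$ into $N$ equal cubes with centres $x_1,\dots,x_N$, and place $M$ neurons at each centre. Their activities $u_{ik}\in\mathbb R^m_+=[0,\infty)^m$ solve

$$
\begin{aligned}
du_{ik}&=b(x_i,t,u_{ik},f_{MN}(t))\,dt+\sigma(x_i,t,u_{ik},f_{MN}(t))\,dW_k(x_i,t)-d\ell_{ik},\\
f_{MN}(t)&=\frac1{MN}\sum_{i,k}\delta_{x_i,u_{ik}(t)} .
\end{aligned}\tag{1.1}
$$

The product $\sigma\,dW$ is componentwise, and $\ell_{ik}$ reflects each component at zero. The noises $W_k$ are independent, white in time and correlated in space over a distance $\epsilon$. The data $u_{ik}(0)=u_k(x_i,0)$ are sampled from i.i.d. fields that are $\alpha$-Hölder in mean square.

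By [1], $f_{MN}$ converges to the McKean–Vlasov law $f$. Theorem 3.12 of [5] states that, for fixed $\epsilon>0$ and under the constraint

$$\sqrt M\,N^{-\alpha/d}\to0,\tag{1.2}$$

the process $\sqrt M(f_{MN}-f)$ converges to the solution of a Langevin SPDE. Remark 1.2 of [5] extends this to $\epsilon\to\bar\epsilon>0$, and points out that for $\epsilon\to0$ even the meaning of the limiting objects is unclear.

We shall need the noise to be nondegenerate on the boundary:

$$\inf_{t\le T}|\sigma^\beta(x,t,u,f(t))|>0\quad\text{for each }\beta,\ x\in Q\text{ and }u\in\mathbb R^m_+\text{ with }u^\beta=0.\tag{ND}$$

This holds for the additive noise of the concrete models in [1, 2]. Let $S_t$ be the McKean–Vlasov flow. Put $f^N(t)=S_tf^N_0$, where $f_0^N=\mathbb Ef_{MN}(0)$. This deterministic path depends on neither $M$ nor $\epsilon$.

**Theorem** (Theorems 3.6–3.8 below). *Assume the hypotheses of Section 2.1 and (ND), and let $N\to\infty$. Convergence is in law in $C([0,T];\mathcal H)$, for a Hilbert space of distributions $\mathcal H$.*

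*(a) If $M\to\infty$ and $\epsilon\to\bar\epsilon\in[0,\infty)$, at any relative speeds, then $\sqrt M(f_{MN}-f^N)$ converges to a Gaussian solution of the Langevin SPDE.*

*(b) Let $\epsilon\to0$ and $\epsilon N^{1/d}\to\lambda\in[0,\infty]$. Suppose that $M\to\infty$, or that the data are deterministic and $M\geq1$ is arbitrary. Then*
$$\sqrt{M\min\{N,\epsilon^{-d}\}}\,\big(f_{MN}(t)-S_tf_{MN}(0)\big)$$
*converges to a Gaussian solution of a Langevin SPDE. Its noise is white in $t$ and $x$, with an explicit covariance depending on $\lambda$.*

*(c) In (a), the same limit holds with $f$ in place of $f^N$ if and only if $\sqrt M\,\mathfrak q_N\to0$, where $\mathfrak q_N$ is the error of the midpoint rule in $x$ for $f$. For additive noise, and for initial laws and test functions sufficiently regular in $x$, this means $M=o(N^{4/d})$.*

For comparison, (1.2) allows at best $M=o(N^{2/d})$. Our topology is also stronger than that of [5], since the test functions need fewer derivatives in $u$ and satisfy no boundary condition.

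**Remark 1.1.** Condition (ND) does not appear in [5], but some such hypothesis is needed for the theorem stated there. Without (ND) we prove convergence under (1.2) and identify the limit through a possibly nonlinear equation. Proposition 3.9 gives an example, satisfying the hypotheses of [5], whose limit is neither Gaussian nor centred. The difficulty is that the linearised generator does not preserve the no-flux condition built into the spaces of [5, Lemma 3.6]. We use no result of [5].

***Overview of the methods.***

The approach of [5] is the Hilbertian martingale method of [8, 10], and we keep its weighted spaces. Fluctuations of exchangeable reflected diffusions go back to Sznitman [18]. Spatially extended systems are treated in [4, 13], and [13] shows that a deterministic lattice error can dominate the Gaussian fluctuations. Recent work covers non-exchangeable interactions [17] and coefficients of polynomial growth [15]. Apart from [5], these works concern independent driving noises.

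We follow instead Tanaka's idea [19] of differentiating the map from decoupled to interacting particles. It was developed for additive noise in [6] and for non-constant diffusion coefficients in [3]. The reflection is handled by the directional derivative of the Skorokhod map, due to Mandelbaum and Massey [14]. Pathwise derivatives of reflected diffusions were studied in [7, 12]. Lemmas 2.4 and 2.5 are variants of facts from this literature, which we prove in the form we need.

Our main step, Proposition 3.4, shows that the fluctuation field is asymptotically a deterministic function of the fluctuation field of decoupled particles. It applies to locally dependent arrays, at their own scale and with a moving centre. Since the fluctuation enters the stochastic integrals, we approximate it by an adapted process with finitely many possible paths. Only deterministic perturbations then have to be differentiated. The limit involves only pairs of correlated Brownian motions, so no noise field with $\epsilon=0$ is needed.

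***Structure of the work.***

Section 2 contains the hypotheses and some lemmas. Section 3 constructs the limit and states the results. Proofs are deferred to Section 4.

## 2 Preliminaries and auxiliary results

### 2.1 Hypotheses and notation

Fix $T>0$, put $w(u)=1+|u|$, and choose

$$\alpha\in(0,1],\qquad e>\alpha+\tfrac d2,\qquad \mathbb N\ni\kappa>1+\tfrac m2,\qquad\theta>1+\tfrac m2,\qquad q=4\theta+4 .$$

We use the Euclidean distance on $Q$ and impose no periodicity. The Wasserstein distance of order $l$ is $\mathcal W_l$. Constants $C$ never depend on $M,N,\epsilon$.

The data $u_k(\cdot,0)$ are i.i.d. copies of an $\mathbb R^m_+$-valued field

$$u(\cdot,0)\in C^\alpha(Q;L^2(\Omega))\cap L^\infty(Q;L^q(\Omega)).\tag{2.1}$$

We write $f_0(x,du)$ for the law of $u(x,0)$, and $f_0=dx\,f_0(x,du)$.

The centred Gaussian fields $W_k^\beta$ are independent of each other and of the data, with

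$$\mathbb E[W_k^\beta(x,t)W_k^\beta(y,s)]=(t\wedge s)\,R\Big(\frac{x-y}\epsilon\Big),\qquad R(z)=\frac{\int\rho(z+y)\rho(y)\,dy}{\int\rho^2}.\tag{2.2}$$

Here $\rho\ge0$ is a mollifier supported in the unit ball. Thus $R$ is smooth, $0\le R\le R(0)=1$, and $R(z)=0$ for $|z|\ge2$.

Each component $a$ of $b$ or $\sigma$ has the form

$$a(x,t,u,\mu)=a_0(x,t,u)+\phi_a\Big(\int a_1(x,y,t,u,v)\,\mu(dy,dv)\Big).\tag{2.3}$$

The functions $a_0,a_1,\phi_a$ are measurable in $t$ and smooth in the other variables. Each derivative of positive order is bounded, uniformly in $t$, and $a_0,a_1$ are bounded at $u=v=0$.

All these hypotheses follow from those of [5], with $\theta=\theta_2$. Indeed, the uniform Hölder bounds imposed there on all spatial derivatives bound those of positive order, by the mean value theorem.

Let $H^\kappa_\theta$ be the Sobolev space on $\mathbb R^m_+$ with squared norm $\sum_{|j|\le\kappa}\int|D^j\psi|^2w^{-2\theta}$. Define

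$$\mathcal V=H^e(Q;H^\kappa_\theta),\qquad\mathcal V_0=\{\psi\in\mathcal V:\partial_{u^\beta}\psi=0\text{ on }\{u^\beta=0\}\text{ for every }\beta\}.$$

Their duals are $\mathcal H$ and $\mathcal H_0$, and $\|\cdot\|$ is the norm of $\mathcal H$. Restriction maps $\mathcal H$ continuously into $\mathcal H_0$, and $\mathcal H_0$ into the space used in [5]. Our fluctuation fields belong to

$$\mathcal K=\{h\in\mathcal H:\langle h,1\rangle=0\}.$$

Apply Morrey's embedding on $Q$ and on unit cubes in $\mathbb R^m_+$. It shows that $\delta_{x,u}\in\mathcal H$ is differentiable in $u$, with jointly continuous derivatives $\delta^\beta_{x,u}:\psi\mapsto\partial_{u^\beta}\psi(x,u)$, and that

$$
\begin{aligned}
\|\delta_{x,u}\|+\|\delta^\beta_{x,u}\|&\le Cw(u)^\theta,\\
\|\delta_{x,u}-\delta_{y,v}\|&\le C(w(u)+w(v))^\theta\big(|x-y|^\alpha+|u-v|\big).
\end{aligned}\tag{2.4}
$$

Since $\theta>1+m/2$, the function $a_1=a_1(x,\cdot,t,u,\cdot)$ belongs to $\mathcal V$. So (2.3) makes sense with any $g\in\mathcal H$ in place of $\mu$. Its derivative in the direction $h$ is

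$$a'(x,t,u,g)[h]=\dot\phi_a(\langle g,a_1\rangle)\langle h,a_1\rangle .$$

**Lemma 2.1.** *The following hold uniformly in $t$.*

*(i) For $g\in\mathcal H$ and $h\in\mathcal K$ we have $|a'(x,t,u,g)[h]|\le C\|h\|$. Hence $|a(x,t,u,g+h)-a(x,t,u,g)|\le C\|h\|$.*

*(ii) Let $g=\mu+\tilde h$, where $\mu$ is a probability measure with finite $\theta$-th moment and $\tilde h$ lies in the unit ball of $\mathcal K$. Then $|a|\le C(w(u)+\int w\,d\mu)$. Moreover, $a$ and each of its $(x,u)$-derivatives are Lipschitz in $(x,u,\mu,\tilde h)$, with the distance $\mathcal W_1$ for $\mu$. So is $a'[h]$ for $h\in\mathcal K$, with constant $C\|h\|$.*

### 2.2 Setting and auxiliary results

Add a point $\dagger$ to the time interval, and give every path the value $0$ there. The Skorokhod map is

$$\Gamma z(t)=z(t)-\min_{s\in[0,t]\cup\{\dagger\}}z(s).$$

It is $2$-Lipschitz for the supremum norm on each $[0,t]$, and we apply it componentwise. The reflected equation with *data* $(x,\xi,B)$ and *input* $g$ is

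$$U=\Gamma Z,\qquad Z(t)=\xi+\int_0^tb(x,r,U(r),g_r)\,dr+\int_0^t\sigma(x,r,U(r),g_r)\,dB(r).\tag{2.5}$$

By the *usual estimate* we mean the combination of the Lipschitz property of $\Gamma$, Lemma 2.1, the Burkholder–Davis–Gundy inequality and Grönwall's lemma. For inputs as in Lemma 2.1(ii) with bounded first moments, it gives strong well-posedness and, for $l\ge2$,

$$\mathbb E\sup_tw(U(t))^l\le C\,\mathbb Ew(\xi)^l,\qquad\mathbb E|U(t)-U(s)|^l\le C|t-s|^{l/2}\,\mathbb Ew(\xi)^l.\tag{2.6}$$

It also gives well-posedness of (1.1) and of the McKean–Vlasov problem, as in [1, 18]. In the latter, $(x,\xi)$ has a prescribed law $\mu$ with finite $q$-th moment, and $g_t=\operatorname{Law}(x,U(t))=:S_t\mu$. Two such solutions, with the same $B$ and optimally coupled data, satisfy

$$\mathbb E\sup_t|Z-\tilde Z|^2+\sup_t\mathcal W_2(S_t\mu,S_t\tilde\mu)^2\le C\,\mathcal W_2(\mu,\tilde\mu)^2.\tag{2.7}$$

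We have $f(t)=S_tf_0=dx\,f(t,x,du)$, where $f(t,x)$ is the law of $U(t)$ for the data $(x,u(x,0),B)$ and input $f$. The usual estimate gives

$$\mathcal W_2(f(t,x),f(t,y))\le C|x-y|^\alpha.\tag{2.8}$$

The following setting will cover all scaling regimes at once.

**Setting 2.2.** For each $n$, let $I_n$ be a finite set, and write $\operatorname{Av}$ for the average over $p\in I_n$. We are given points $x_p\in Q$, random variables $\xi_p\in\mathbb R^m_+$, and jointly Gaussian standard Brownian motions $W_p$ independent of $(\xi_p)_p$, with

$$\mathbb E[W_p^\beta(t)W_{p'}^{\beta'}(s)]=\chi_{pp'}1_{\beta=\beta'}(t\wedge s),\qquad\chi_{pp'}\in[0,1].$$

The particles $u_p$ solve (2.5) with data $(x_p,\xi_p,W_p)$ and input $f_n=\operatorname{Av}\delta_{x_p,u_p}$. Set $g^n_t=S_t(\mathbb Ef_n(0))$. We fix a sequence $c_n\to\infty$ and assume the following.

**(A1)** There is a reflexive symmetric relation $\sim$ on $I_n$ such that two subfamilies of $(\xi_p,W_p)_p$ are independent whenever no index of one is related to an index of the other. Each index is related to at most $\Delta_n$ indices, and $c_n^2\Delta_n\le C|I_n|$.

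**(A2)** We have $\sup_n\int w^q\,dg_0^n<\infty$, and $g^n_0\to f_0$ weakly, hence in $\mathcal W_2$.

**(A3)** The signed measures in the variable $\mathbf z=(x,u,y,v,\chi)$ given by

$$\pi_n=\frac{c_n^2}{|I_n|^2}\sum_{p\sim p'}\Big[\operatorname{Law}(x_p,\xi_p,x_{p'},\xi_{p'})\otimes\delta_{\chi_{pp'}}-\operatorname{Law}(x_p,\xi_p)\otimes\operatorname{Law}(x_{p'},\xi_{p'})\otimes\delta_0\Big]$$

converge against bounded Lipschitz functions to a finite signed measure $\pi$.

**(A4)** Either (ND) holds, or $c_n\mathcal W_2(g_0^n,f_0)\to0$.

We put $\mathcal E=\mathcal H$ if (ND) holds, and $\mathcal E=\mathcal H_0$ otherwise.

**Lemma 2.3.** *Let $X_p$ be measurable functions of $(\xi_p,W_p)$ with values in a separable Hilbert space, and let $\Sigma_n=c_n\operatorname{Av}(X_p-\mathbb EX_p)$.*

*(i) For $l=2,4$ we have $\mathbb E\|\Sigma_n\|^l\le C\operatorname{Av}\mathbb E\|X_p\|^l$.*

*(ii) If the $X_p$ are real, $\operatorname{Av}\mathbb EX_p^4$ is bounded and $\operatorname{Var}\Sigma_n\to s^2$, then $\Sigma_n\to\mathcal N(0,s^2)$ in law.*

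For $z,y\in C[0,T]$, let $A_t(z)$ be the set of minimisers of $z$ on $[0,t]\cup\{\dagger\}$, and define

$$\Gamma'_zy(t)=y(t)-\min_{s\in A_t(z)}y(s).$$

**Lemma 2.4.** *Let $z_n\to z$ and $y_n\to y$ in $C[0,T]$. Write $\Gamma_ny=c_n\big(\Gamma(z_n+y/c_n)-\Gamma z_n\big)$.*

*(i) If $A_t(z)$ is a singleton, or if $c_n\sup|z_n-z|\to0$, then $\Gamma_ny_n(t)\to\Gamma'_zy(t)$.*

*(ii) If $\Gamma z(t)>0$, there is a neighbourhood of $t$ on which $\Gamma_ny_n-y_n$ is constant for every large $n$.*

**Lemma 2.5.** *Assume (ND), and let $U=\Gamma Z$ solve (2.5) with input $f$. For each $t\in(0,T]$ and each $\beta$, almost surely $U^\beta(t)>0$ and $A_t(Z^\beta)$ is a singleton.*

## 3 The central limit theorem

Propositions 3.1–3.5 are stated in Setting 2.2. Let $\bar u_p$ solve (2.5) with the same data as $u_p$, but with the deterministic input $g^n$. We compare

$$\eta^n=c_n(f_n-g^n)\qquad\text{and}\qquad\zeta^n=c_n(\operatorname{Av}\delta_{x_p,\bar u_p}-g^n).$$

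Let $B,B'$ be independent Brownian motions. Given $\mathbf z=(x,u,y,v,\chi)$, we write $\mathbb E_{\mathbf z}$ when $U$ and $U'$ solve (2.5) with input $f$ and respective data $(x,u,B)$ and $(y,v,\chi B+\sqrt{1-\chi^2}B')$.

**Proposition 3.1.** *We have $\sup_n\mathbb E\sup_t\|\zeta^n_t\|^4<\infty$. Moreover $\zeta^n\to\zeta$ in law in $C([0,T];\mathcal K)$, where $\zeta$ is centred Gaussian and*

$$\mathbb E[\langle\zeta_s,\varphi\rangle\langle\zeta_t,\psi\rangle]=\int\mathbb E_{\mathbf z}\big[\varphi(x,U(s))\,\psi(y,U'(t))\big]\,\pi(d\mathbf z).\tag{3.1}$$

Next we describe the response of the population to a change of input. Let $\mathcal B$ be the space of bounded measurable paths $[0,T]\to\mathcal K$, with the supremum norm. Let $U=\Gamma Z$ have input $f$ and data $(X,\Xi,B)$, where $(X,\Xi)$ has law $f_0$. For $h\in\mathcal B$ consider

$$Y(t)=\int_0^t\big(\nabla_ub\,V+b'[h_r]\big)dr+\int_0^t\big(\nabla_u\sigma\,V+\sigma'[h_r]\big)dB(r),\qquad V=\Gamma'_ZY,\tag{3.2}$$

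with coefficients evaluated at $(X,r,U(r),f(r))$. Set

$$\mathcal R[h]_t=\mathbb E\sum_\beta V^\beta(t)\,\delta^\beta_{X,U(t)} .$$

**Proposition 3.2.** *Equation (3.2) has a unique square integrable solution. The map $\mathcal R:\mathcal B\to\mathcal B$ satisfies $\mathcal R[0]=0$ and*

$$\|\mathcal R[h]_t-\mathcal R[\tilde h]_t\|^2\le C\int_0^t\|h_r-\tilde h_r\|^2dr.\tag{3.3}$$

*For every $\zeta\in\mathcal B$, the equation*

$$\eta=\zeta+\mathcal R[\eta]\tag{3.4}$$

*has a unique solution $\eta=\Lambda(\zeta)\in\mathcal B$. The map $\Lambda$ is Lipschitz and non-anticipative. Under (ND), both $\mathcal R$ and $\Lambda$ are linear.*

For $h\in\mathcal B$ and large $n$, let $u_p^h$ have the same data as $u_p$ and input $g^n+h/c_n$. The empirical response is

$$\mathcal R^n[h]=c_n\operatorname{Av}\big(\delta_{x_p,u_p^h}-\delta_{x_p,\bar u_p}\big).$$

**Proposition 3.3.** *For every $h\in\mathcal B$ we have $\mathcal R[h]\in C([0,T];\mathcal E)$ and*

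$$\mathbb E\int_0^T\|\mathcal R^n[h]_t-\mathcal R[h]_t\|^2dt+\mathbb E\sup_t\|\mathcal R^n[h]_t-\mathcal R[h]_t\|_{\mathcal E}\to0 .$$

The true particles have input $g^n+\eta^n/c_n$, so their perturbation is random and depends on all the noises. The next result shows that the same response nevertheless applies.

**Proposition 3.4.** *We have $\mathbb E\sup_t\|\eta^n_t-\Lambda(\zeta^n)_t\|_{\mathcal E}\to0$. Consequently $\eta^n\to\eta:=\Lambda(\zeta)$ in law in $C([0,T];\mathcal E)$. Under (ND), $\eta$ is centred Gaussian.*

Let $\mathcal D$ consist of the smooth compactly supported elements of $\mathcal V_0$. For $\psi\in\mathcal D$ and $h\in\mathcal K$, define the generator and its linearisation by

$$
\begin{aligned}
L_t(g)\psi&=\sum_\beta\Big(b^\beta\partial_{u^\beta}\psi+\tfrac12(\sigma^\beta)^2\partial^2_{u^\beta}\psi\Big),\\
\langle h,\mathscr L_t\psi\rangle&=\langle h,L_t(f(t))\psi\rangle+\Big\langle f(t),\sum_\beta\Big((b^\beta)'[h]\,\partial_{u^\beta}\psi+\sigma^\beta(\sigma^\beta)'[h]\,\partial_{u^\beta}^2\psi\Big)\Big\rangle .
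\end{aligned}\tag{3.5}
$$

The coefficients are evaluated at $g$ in the first line. They are evaluated at $f$ in the second line and in (3.7).

**Proposition 3.5.** *The process $\eta$ solves the Langevin equation*

$$\langle\eta_t,\psi\rangle=\langle\zeta_0,\psi\rangle+\int_0^t\langle\eta_r,\mathscr L_r\psi\rangle\,dr+G_t(\psi),\qquad\psi\in\mathcal D.\tag{3.6}$$

*Here $G$ is centred Gaussian and independent of $\zeta_0$, with*

$$\mathbb E[G_s(\varphi)G_t(\psi)]=\int_0^{s\wedge t}\!\!\int\chi\,\mathbb E_{\mathbf z}\big[(\sigma\nabla_u\varphi)(x,r,U(r))\cdot(\sigma\nabla_u\psi)(y,r,U'(r))\big]\pi(d\mathbf z)\,dr.\tag{3.7}$$

Equation (3.4) serves as the mild form of (3.6), and it is (3.4) that characterises the limit. The weak form alone does not determine an $\mathcal H$-valued process. For instance, take $m=2$, $b=0$, $\sigma=(1,1)$ and $\kappa\ge4$. The nonzero element $\psi\mapsto\partial_{u^1}\partial_{u^2}\psi(0,0)$ of $\mathcal K$ then annihilates both $\psi$ and $\Delta_u\psi$ for every $\psi\in\mathcal D$.

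We now return to (1.1), under the hypotheses of Section 2.1. For $\bar\epsilon\ge0$ define $\pi^{\bar\epsilon}$ by

$$\int\Phi\,d\pi^{\bar\epsilon}=\int_{Q^2}\mathbb E\Big[\Phi\big(x,u_1(x,0),y,u_1(y,0),R(\tfrac{x-y}{\bar\epsilon})\big)-\Phi\big(x,u_1(x,0),y,u_2(y,0),0\big)\Big]dx\,dy,$$

where $R(\frac{x-y}{0}):=0$. Let $\eta^{\bar\epsilon}=\Lambda(\zeta)$, with $\zeta$ given by (3.1) for $\pi=\pi^{\bar\epsilon}$. For $\bar\epsilon>0$, the covariances of $\zeta_0$ and $G$ are those found in [5].

**Theorem 3.6.** *Let $M,N\to\infty$ and $\epsilon\to\bar\epsilon\in[0,\infty)$.*

*(i) Under (ND), with no relation between the three parameters,*
$$\sqrt M(f_{MN}-f^N)\to\eta^{\bar\epsilon}\quad\text{in law in }C([0,T];\mathcal H).$$
*The limit is centred Gaussian and solves (3.6).*

*(ii) Without (ND), but under (1.2), $\sqrt M(f_{MN}-f)\to\eta^{\bar\epsilon}$ in law in $C([0,T];\mathcal H_0)$.*

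When $\bar\epsilon=0$ we have $G=0$, so only the randomness of the data is visible at scale $M^{-1/2}$. To see the noise, we centre at the flow of the empirical initial measure. Define measures on $\mathbb R^d$ by

$$\nu_0=\delta_0,\qquad\nu_\lambda=(1\vee\lambda)^{-d}\sum_{j\in\mathbb Z^d}\delta_{j/\lambda}\quad(0<\lambda<\infty),\qquad\nu_\infty=dz,$$

and put

$$\int\Phi\,d\tilde\pi^\lambda=\iint\big[\Phi(x,u,x,u,R(z))-\Phi(x,u,x,u,0)\big]\,\nu_\lambda(dz)\,f_0(dx,du).$$

Let $\tilde\eta^\lambda=\Lambda(\zeta)$, with $\zeta$ given by (3.1) for $\pi=\tilde\pi^\lambda$.

**Theorem 3.7.** *Assume (ND). Let $N\to\infty$, $\epsilon\to0$ and $\epsilon N^{1/d}\to\lambda\in[0,\infty]$. Suppose that $M\to\infty$, or that $u(\cdot,0)$ is deterministic and $M\ge1$ varies arbitrarily. Then*

$$\sqrt{M\min\{N,\epsilon^{-d}\}}\,\big(f_{MN}(t)-S_tf_{MN}(0)\big)\to\tilde\eta_t^\lambda\quad\text{in law in }C([0,T];\mathcal H).$$

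*The limit is centred Gaussian and solves (3.6) with $\zeta_0=0$. It is not identically zero unless $\sigma(x,t,u,f(t))=0$ almost everywhere for $f(t,dx,du)\,dt$.*

The measure $\tilde\pi^\lambda$ is carried by $\{x=y\}$, so $G$ is white in space. For $\lambda\le1/2$, its covariance reduces to the classical expression $\int_0^{s\wedge t}\langle f(r),\sigma\nabla_u\varphi\cdot\sigma\nabla_u\psi\rangle\,dr$. For larger $\lambda$, formula (3.7) involves the profile $R$, although $\epsilon\to0$.

It remains to compare the centrings. The midpoint rule error for $f$ is

$$\mathfrak q_N=\sup_{t\le T}\Big\|\frac1N\sum_{i=1}^N\delta_{x_i}\otimes f(t,x_i)-f(t)\Big\|.$$

**Theorem 3.8.** *(i) We have*
$$C^{-1}\mathfrak q_N\le\sup_t\|f^N(t)-f(t)\|\le C\mathfrak q_N,\qquad C^{-1}N^{-2/d}\le\mathfrak q_N\le CN^{-\alpha/d}.$$
*For every $\alpha<1$ there is a model satisfying (ND) with $\mathfrak q_N\ge C^{-1}N^{-\alpha/d}$ for infinitely many $N$.*

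*(ii) Under the hypotheses of Theorem 3.6(i), $\sqrt M(f_{MN}-f)\to\eta^{\bar\epsilon}$ in law in $C([0,T];\mathcal H)$ if and only if $\sqrt M\,\mathfrak q_N\to0$.*

*(iii) Let $e>2+d/2$. Suppose that each $\sigma^\beta(x,t,u,f(t))$ is independent of $x$ and bounded away from zero in modulus. Suppose also that $f_0(x,du)=J(x,u)\mu(du)$, where $\mu$ is a probability measure with finite $q$-th moment, $J$ is $C^2$ in $x$, and $J,D_xJ,D_x^2J$ are bounded. Then $\mathfrak q_N\le CN^{-2/d}$, so the condition in (ii) is exactly $M=o(N^{4/d})$.*

The condition on the data in (iii) concerns only their one-point laws. It holds whenever these do not depend on $x$, however small $\alpha$ is.

Finally, (ND) cannot be dropped from Theorem 3.6(i).

**Proposition 3.9.** *Let $m=1$ and $\sigma=0$. Let $u(x,0)$ be constant in $x$ and uniformly distributed on $\{0,2\}$. For $\tau\in\{0,1\}$ take*
$$b(\mu)=\int\Big(v+\tau\big((y^{(1)})^2-\tfrac13\big)\Big)\mu(dy,dv)-1,$$
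*where $y^{(1)}$ is the first coordinate. Let $\psi\in C_c^\infty((1,3))$ equal $u-2$ near $2$. Fix $t\in(0,T]$, put $A=\exp(t/2)$, and let $\mathcal N$ be standard normal. Let $M,N\to\infty$.*

*(i) If $\tau\sqrt MN^{-2/d}\to0$, then both $\sqrt M\langle f_{MN}(t)-f(t),\psi\rangle$ and $\sqrt M\langle f_{MN}(t)-f^N(t),\psi\rangle$ converge in law to*
$$\tfrac12(A^2-1)\mathcal N^+-(A-1)\mathcal N^-.$$

*(ii) If $\tau\sqrt MN^{-2/d}\to\infty$, the second of these variables converges in law to $(A-1)\mathcal N$.*

The limit in (i) is non-Gaussian, with mean $\frac12(A-1)^2\,\mathbb E\mathcal N^+>0$. A solution of a linear equation with centred Gaussian data is symmetric whenever it is unique in law. Thus the case $\tau=0$ justifies Remark 1.1. The case $\tau=1$ shows that, without (ND), the limit can depend on the scaling even after centring at $f^N$.

## 4 Proof of the results

**Proof of Lemma 2.1.** The function $(y,v)\mapsto a_1(x,y,t,u,v)-a_1(x,0,t,u,0)$ is bounded by $Cw(v)$ and has bounded derivatives. It is therefore bounded in $\mathcal V$, uniformly in $(x,t,u)$. So are the $(x,u)$-derivatives of $a_1$ of positive order. Since $h\in\mathcal K$ annihilates constants,

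$$|D^j_{x,u}\langle h,a_1\rangle|\le C_j\|h\|\qquad\text{for all }j\ge0.$$

This gives (i). It also shows that $\langle\mu+\tilde h,a_1\rangle$ is Lipschitz in $(x,u,\mu,\tilde h)$, and that its $(x,u)$-derivatives of positive order are bounded and Lipschitz. The chain rule gives (ii). ∎

**Proof of Lemma 2.3.** We use the colouring device of [11]. A greedy colouring partitions $I_n$ into at most $\Delta_n$ classes containing no two distinct related indices. Within a class, the variables $\tilde X_p=c_n(X_p-\mathbb EX_p)/|I_n|$ are independent and centred. Expanding the second or fourth power gives $\|\sum\tilde X_p\|_{L^l}^2\le C\sum\|\tilde X_p\|^2_{L^l}$ on each class. Applying the Cauchy–Schwarz inequality over the classes,

$$\|\Sigma_n\|^2_{L^l}\le C\Delta_n\sum_{p\in I_n}\|\tilde X_p\|_{L^l}^2\le C\operatorname{Av}\|X_p\|^2_{L^l}.$$

Jensen's inequality yields (i).

Part (ii) is immediate if $s=0$. Otherwise we use Stein's bound for local dependence [16, Section 3.2]. For centred real variables $\tilde X_p$ with dependency neighbourhoods of size at most $\Delta_n$, whose sum $\Sigma_n$ has variance $s_n^2$, it states that

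$$\mathcal W_1\big(\operatorname{Law}(\Sigma_n/s_n),\mathcal N(0,1)\big)\le\frac{\Delta_n^2}{s_n^3}\sum_p\mathbb E|\tilde X_p|^3+\frac{C\Delta_n^{3/2}}{s_n^2}\Big(\sum_p\mathbb E\tilde X_p^4\Big)^{1/2},$$

with $C$ universal. By (A1), both terms are $O(1/c_n)$. ∎

**Proof of Lemma 2.4.** Let $s_n\in A_t(z_n+y_n/c_n)$ and $s_n'\in A_t(z_n)$. With minima taken over $[0,t]\cup\{\dagger\}$,

$$y_n(s_n)\le c_n\big(\min(z_n+y_n/c_n)-\min z_n\big)\le y_n(s_n').$$

All limit points of $s_n$ and $s_n'$ lie in $A_t(z)$. This proves (i) when $A_t(z)$ is a singleton. In the other case we may replace $z_n$ by $z$, at a cost of at most $4c_n\sup|z_n-z|$. We then choose $s_n'$ to minimise $y$ on $A_t(z)$, and the same inequalities give (i).

For (ii), both $\Gamma z_n$ and $\Gamma(z_n+y_n/c_n)$ are eventually positive on a fixed interval around $t$. Both running minima are constant on that interval. ∎

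**Proof of Lemma 2.5.** By conditioning, we may take $(x,\xi)$ deterministic. The function $\underline\sigma(u)=\inf_r|\sigma^\beta(x,r,u,f(r))|$ is Lipschitz, and it is positive on $\{u^\beta=0\}$.

Let $F=\{U^\beta(t)=0\}$. For $s<t$ put

$$H_s=\int_s^t\sigma^\beta(x,r,U(s),f(r))\,dB^\beta(r).$$

Given $\mathcal F_s$, this is a centred Gaussian variable with standard deviation $v_s\ge\underline\sigma(U(s))\sqrt{t-s}$. By (2.6),

$$\|Z^\beta(t)-Z^\beta(s)-H_s\|_{L^2}\le C(t-s).$$

On $F$ we have $Z^\beta(t)\le Z^\beta(s)$ and $\liminf_{s\uparrow t}v_s/\sqrt{t-s}>0$. Hence $\mathbb P(F\cap\{H_s\ge v_s\})\to0$ as $s\uparrow t$. On the other hand, $F\in\mathcal F_{t-}$ by continuity of $U$, so $\mathbb P(F|\mathcal F_s)\to1_F$ in $L^1$. It follows that

$$\mathbb P(F\cap\{H_s\ge v_s\})\ge\mathbb P(\mathcal N\ge1)\,\mathbb P(F)-o(1).$$

Thus $\mathbb P(F)=0$.

For rational $r\geq0$, let $\tau_r$ be the first zero of $U^\beta$ in $[r,T]$. On $\{\tau_r<T\}$, the drift part of $Z^\beta(\tau_r+s)-Z^\beta(\tau_r)$ is $O(s)$. Its martingale part has quadratic variation at least $\frac12\underline\sigma(U(\tau_r))^2s$ for small $s$. By time change and the law of the iterated logarithm, $Z^\beta$ falls below $Z^\beta(\tau_r)$ immediately after $\tau_r$. Almost surely this holds for all rational $r$.

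Suppose that $A_t(Z^\beta)$ contains two points $s_1<s_2$, where $\dagger$ is ordered before $0$. Then $U^\beta(s_2)=0$, so $s_2<t$ outside $F$. Take $r=0$ if $s_1=\dagger$, and a rational $r\in(s_1,s_2)$ otherwise. Then $\tau_r\le s_2<t$. The running minimum is constant on $[r,t]$, and it equals $Z^\beta(\tau_r)$. This contradicts the preceding paragraph. ∎

**Proof of Proposition 3.1.** The laws of $(x_p,\xi_p)$ average to $g_0^n$. Hence $g^n_t=\operatorname{Av}\mathbb E\delta_{x_p,\bar u_p(t)}$, and Lemma 2.3 applies to $\zeta^n$. By (2.4), (2.6) and Hölder's inequality with exponents $q/(4\theta)$ and $q/4$,

$$\mathbb E\|\zeta^n_0\|^4\le C,\qquad\mathbb E\|\zeta_t^n-\zeta_s^n\|^4\le C|t-s|^2.$$

Kolmogorov's criterion gives the moment bound and equicontinuity in probability.

Let $P_j$ be finite rank orthogonal projections increasing to the identity of $\mathcal H$. Lemma 2.3(i), (2.7) and the moment bounds give

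$$\limsup_n\mathbb E\|(1-P_j)\zeta^n_t\|^2\le C\int\|(1-P_j)\delta_{x,u}\|^2f(t,dx,du).$$

The right side tends to zero as $j\to\infty$. So $(\zeta^n_t)_n$ is tight for each $t$, and $(\zeta^n)_n$ is tight in $C([0,T];\mathcal K)$.

Let $\Phi(\mathbf z)$ be the integrand in (3.1), and define $\Phi_n$ in the same way with input $g^n$. Unrelated particles are independent, so

$$\mathbb E[\langle\zeta^n_s,\varphi\rangle\langle\zeta_t^n,\psi\rangle]=\int\Phi_n\,d\pi_n .$$

The usual estimate and (2.7) show that $\Phi_n(\mathbf z_n)\to\Phi(\mathbf z)$ whenever $\mathbf z_n\to\mathbf z$. Thus $\Phi$ is continuous and $\Phi_n\to\Phi$ locally uniformly. By (2.6), (A1) and (A2),

$$|\Phi_n(\mathbf z)|\le Cw(u)^\theta w(v)^\theta,\qquad\int\big(w(u)^q+w(v)^q\big)\,d|\pi_n|\le C.$$

Since $q>2\theta$, truncation and (A3) give $\int\Phi_n\,d\pi_n\to\int\Phi\,d\pi$. Lemma 2.3(ii), applied to finite sums $\sum_j\psi_j(x_p,\bar u_p(t_j))$, identifies the limit. ∎

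**Proof of Proposition 3.2.** The map $\Gamma'_z$ is $2$-Lipschitz for the supremum norm on each $[0,t]$. If $Y$ is continuous and adapted, then $\Gamma'_ZY$ is progressively measurable. Indeed, Lemma 2.4(i) with $z_n=z$ exhibits it as a pointwise limit of continuous adapted processes.

The coefficients of (3.2) are bounded, so Picard iteration solves it uniquely. The usual estimate gives

$$\mathbb E\sup_{s\le t}|V^h(s)-V^{\tilde h}(s)|^2\le C\int_0^t\|h_r-\tilde h_r\|^2dr.$$

With (2.4) and the Cauchy–Schwarz inequality, this proves (3.3). Picard iteration and Grönwall's lemma give the assertions about (3.4).

Under (ND), Lemma 2.5 shows that $y\mapsto\Gamma'_Zy(t)$ is almost surely linear for each $t>0$. Also $V(0)=0$. Linearity of $\mathcal R$ and $\Lambda$ follows from uniqueness. ∎

**Proof of Proposition 3.3.** *Step 1: a tagged particle.* Choose $(X_n,\Xi_n)$ with law $g_0^n$, optimally coupled with $(X,\Xi)$, so that all these variables are independent of $B$. Let $U_n=\Gamma Z_n$ and $U_n^h=\Gamma Z_n^h$ have data $(X_n,\Xi_n,B)$ and respective inputs $g^n$ and $g^n+h/c_n$. Then

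$$\operatorname{Law}(X_n,U_n,U_n^h)=\operatorname{Av}\operatorname{Law}(x_p,\bar u_p,u_p^h).\tag{4.1}$$

Put $Y_n=c_n(Z_n^h-Z_n)$ and $V_n=c_n(U_n^h-U_n)$. In the notation of Lemma 2.4 with $z_n=Z_n$, we have $V_n=\Gamma_nY_n$. Since $h$ is bounded, the usual estimate bounds $\sup_t|V_n|$ in every $L^l$, uniformly in $n$.

For each coefficient $a$, the corresponding integrand in the equation for $Y_n$ is

$$\int_0^1\big(\nabla_ua\cdot V_n+a'[h_r]\big)\Big(X_n,r,U_n+\frac{\vartheta V_n}{c_n},\,g^n_r+\frac{\vartheta h_r}{c_n}\Big)\,d\vartheta .$$

By Lemma 2.1, the derivatives here are bounded and Lipschitz. By (2.7) and the bounds on $V_n$, replacing their argument by $(X,r,U,f(r))$ produces an error that vanishes in $L^2(\Omega\times[0,T])$. Moreover,

$$|V_n(r)-V(r)|\le C\sup_{s\le r}|Y_n(s)-Y(s)|+|\Gamma_nY(r)-\Gamma'_ZY(r)|.$$

The last term is at most $C\sup|Y|$, and it vanishes at $r=0$. For each $r>0$ it tends to zero in probability, by Lemma 2.4(i) along almost surely convergent subsequences. Indeed, under (ND), Lemma 2.5 supplies the first hypothesis of that lemma. Otherwise (A4) and (2.7) supply the second. Dominated convergence and Grönwall's lemma now give

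$$\mathbb E\sup_t|Y_n-Y|^2\to0,\qquad\mathbb E|V_n(t)-V(t)|^2\to0\quad\text{for every }t.\tag{4.2}$$

*Step 2: fixed times.* Put $D(t)=\sum_\beta V^\beta(t)\delta^\beta_{X,U(t)}$ and

$$D_n(t)=c_n\big(\delta_{X_n,U_n^h(t)}-\delta_{X_n,U_n(t)}\big)=\sum_\beta V_n^\beta(t)\int_0^1\delta^\beta_{X_n,\,U_n(t)+\vartheta V_n(t)/c_n}\,d\vartheta.\tag{4.3}$$

Since $q>4\theta$, (2.4) shows that $\sup_t\|D_n(t)\|$ is bounded in $L^4$. By (4.2) and the continuity of $\delta^\beta$, we have $D_n(t)\to D(t)$ in $L^2(\Omega;\mathcal H)$. Therefore (4.1) and Lemma 2.3(i) give

$$\mathbb E\mathcal R^n[h]_t=\mathbb ED_n(t)\to\mathcal R[h]_t,\qquad\mathbb E\|\mathcal R^n[h]_t-\mathbb E\mathcal R^n[h]_t\|^2\le Cc_n^{-2}.\tag{4.4}$$

All terms are bounded uniformly in $t$, so the time integral in the statement tends to zero.

*Step 3: uniformity in time.* We claim that for each $t$,

$$\lim_{\tau\downarrow0}\limsup_n\mathbb E\sup_{|s-t|\le\tau}\|D_n(s)-D(t)\|_{\mathcal E}=0.\tag{4.5}$$

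Take any subsequence and any $\tau_n\to0$. By uniform integrability, it suffices to find a further subsequence along which the supremum over $|s-t|\le\tau_n$ vanishes almost surely. Choose it so that, almost surely, $X_n\to X$, $V_n(t)\to V(t)$, and $Z_n\to Z$, $Y_n\to Y$ uniformly. Then $V_n$ is bounded. The integral in (4.3), taken at time $s$, tends to $\delta^\beta_{X,U(t)}$ uniformly over $|s-t|\le\tau_n$. For each $\beta$ there are three cases.

- If $t=0$, then $\sup_{s\le\tau_n}|V_n^\beta(s)|\le2\sup_{s\le\tau_n}|Y_n^\beta(s)|\to0=V^\beta(0)$.
- If $U^\beta(t)>0$, Lemma 2.4(ii) gives $V_n^\beta(s)\to V^\beta(t)$ uniformly over $|s-t|\le\tau_n$.
- If $t>0$ and $U^\beta(t)=0$, then under (ND) we are on a null event. Without (ND) we have $\mathcal E=\mathcal H_0$, and $\delta^\beta_{X,U(t)}$ is zero in that space.

This proves (4.5).

Given $\gamma>0$, cover $[0,T]$ by finitely many intervals, centred at points $t_j$, on which the upper limit in (4.5) is at most $\gamma$. For $s$ in the $j$-th interval, (4.4) gives $\|\mathcal R[h]_s-\mathcal R[h]_{t_j}\|_{\mathcal E}\le\gamma$. This proves continuity. By (4.1), with $s$ ranging over the same interval,

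$$\limsup_n\mathbb E\sup_s\|\mathcal R^n[h]_s-\mathcal R^n[h]_{t_j}\|_{\mathcal E}\le2\gamma .$$

To sum the errors over time, we sharpen this last bound from expectation to concentration. Let

$$O_{pj}=\sup_s\big\|d_p(s)-d_p(t_j)\big\|_{\mathcal E},\qquad d_p=c_n(\delta_{x_p,u_p^h}-\delta_{x_p,\bar u_p}).$$

The oscillation of $\mathcal R^n[h]$ about $t_j$ is at most $\operatorname{Av}O_{pj}$, and $\limsup_n\operatorname{Av}\mathbb EO_{pj}\le2\gamma$ by (4.1). Lemma 2.3(i) gives $\operatorname{Var}(\operatorname{Av}O_{pj})\le Cc_n^{-2}$. Hence $\limsup_n\mathbb E\max_j\operatorname{Av}O_{pj}\le2\gamma$. Together with (4.4) at the finitely many $t_j$, this yields

$$\limsup_n\mathbb E\sup_t\|\mathcal R^n[h]_t-\mathcal R[h]_t\|_{\mathcal E}\le3\gamma.\qquad∎$$

**Proof of Proposition 3.4.** Put $\hat\eta^n=\Lambda(\zeta^n)$. By Propositions 3.1 and 3.2, these processes are adapted and tight in $L^2(0,T;\mathcal K)$, and $\mathbb E\sup_t\|\hat\eta^n_t\|^4\le C$. Fix $\gamma>0$. The constants below do not depend on $\gamma$.

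*Step 1: finitely many paths.* Take a uniform time grid $(t_j)$. On each grid interval, replace a path by its average over the preceding interval, using zero on the first. These operators are contractions of $L^2(0,T;\mathcal K)$. As the mesh vanishes they converge strongly to the identity, hence uniformly on compact sets. By tightness and the fourth moment bound, a fine enough grid changes $\hat\eta^n$ by at most $\gamma/2$ in $L^2(\Omega\times[0,T])$, for all $n$.

The resulting values are tight in $\mathcal K$ and bounded in $L^4$. We project each onto a nearest point of a suitable finite set containing $0$. This produces a finite set $\mathcal S\subset\mathcal B$ of step paths, independent of $n$, and $\mathcal S$-valued processes $h^n$ such that

$$\sup_n\mathbb E\int_0^T\|h^n_t-\hat\eta^n_t\|^2dt\le\gamma^2.\tag{4.6}$$

The restriction of $h^n$ to $[0,t_{j+1})$ is $\mathcal F_{t_j}$-measurable.

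*Step 2: an approximate particle system.* For $n$ so large that $c_n\ge\max_{h\in\mathcal S}\sup_t\|h_t\|$, define

$$\tilde u_p=\sum_{h\in\mathcal S}1_{\{h^n=h\}}u_p^h,\qquad\tilde f_n=\operatorname{Av}\delta_{x_p,\tilde u_p}.$$

Up to time $t_{j+1}$, the process $u_p^h$ depends on $h$ only through its restriction to $[0,t_{j+1})$. The event that $h^n$ has a given restriction belongs to $\mathcal F_{t_j}$, so its indicator commutes with stochastic integration over $[t_j,t_{j+1}]$. Thus $\tilde u_p$ is adapted and solves (2.5) with input $g^n+h^n/c_n$.

By construction and (3.4),

$$c_n(\tilde f_n-g^n)=\zeta^n+\mathcal R^n[h^n]=\hat\eta^n+E^n,$$

where

$$E^n=\big(\mathcal R^n[h^n]-\mathcal R[h^n]\big)+\big(\mathcal R[h^n]-\mathcal R[\hat\eta^n]\big).$$

In either norm, the first bracket is bounded by the sum over $h\in\mathcal S$ of the norms of $\mathcal R^n[h]-\mathcal R[h]$. It therefore vanishes by Proposition 3.3. The second is controlled by (3.3) and (4.6). Hence

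$$\limsup_n\mathbb E\int_0^T\|E_t^n\|^2dt\le C\gamma^2,\qquad\limsup_n\mathbb E\sup_t\|E^n_t\|_{\mathcal E}\le C\gamma.\tag{4.7}$$

*Step 3: stability.* The input of $\tilde u_p$ equals $\tilde f_n-F^n/c_n$, where $F^n=\hat\eta^n-h^n+E^n$ takes values in $\mathcal K$. By Lemma 2.1, the coefficients in the equations for $u_p$ and $\tilde u_p$ differ by at most

$$C\big(|u_p-\tilde u_p|+\operatorname{Av}_{p'}|u_{p'}-\tilde u_{p'}|+\|F^n\|/c_n\big).$$

The usual estimate, averaged over $p$, gives

$$c_n^2\operatorname{Av}\mathbb E\sup_t|u_p-\tilde u_p|^2\le C\,\mathbb E\int_0^T\|F_t^n\|^2dt.$$

By (4.6) and (4.7), the upper limit of the right side is at most $C\gamma^2$. The usual estimate and (A2) also bound $\operatorname{Av}\mathbb E\sup_t(w(u_p)+w(\tilde u_p))^{2\theta}$ by $C$. So (2.4) and the Cauchy–Schwarz inequality give

$$\limsup_n\mathbb E\sup_tc_n\|f_n-\tilde f_n\|\le C\gamma.$$

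Since $\eta^n-\hat\eta^n=c_n(f_n-\tilde f_n)+E^n$ and $\gamma$ is arbitrary, the first assertion follows.

By Propositions 3.2 and 3.3, $\Lambda$ maps $C([0,T];\mathcal K)$ continuously into $C([0,T];\mathcal E)$, and it is linear under (ND). Proposition 3.1 now gives the other assertions. ∎

**Proof of Proposition 3.5.** For $\psi\in\mathcal D$ the reflection terms in Itô's formula vanish. Therefore

$$\langle\zeta_t^n-\zeta^n_0,\psi\rangle-\int_0^t\langle\zeta^n_r,L_r(g^n_r)\psi\rangle\,dr=c_n\operatorname{Av}\int_0^t(\sigma\nabla_u\psi)(x_p,r,\bar u_p)\cdot dW_p,\tag{4.8}$$

with $\sigma$ evaluated at $g^n$. By Lemma 2.1(ii), $L_r(g_r^n)\psi\to L_r(f(r))\psi$ in $\mathcal V$, uniformly in $r$. The left side of (4.8) thus converges in law, jointly with $\zeta^n$ and with bounded fourth moments, to the Gaussian process

$$G_t(\psi):=\langle\zeta_t-\zeta_0,\psi\rangle-\int_0^t\langle\zeta_r,L_r(f(r))\psi\rangle\,dr.\tag{4.9}$$

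The right side of (4.8) is uncorrelated with $\zeta_0^n$, so $G$ is independent of $\zeta_0$. By Itô's isometry, its covariance is (3.7) with $\pi_n,g^n$ in place of $\pi,f$. This converges as in the proof of Proposition 3.1.

For $h\in\mathcal B$, Itô's formula also gives

$$
\begin{aligned}
\langle\mathbb E\mathcal R^n[h]_t,\psi\rangle={}&\int_0^t\big\langle\mathbb E\mathcal R^n[h]_r,\,L_r(g_r^n+h_r/c_n)\psi\big\rangle\,dr\\
&+\int_0^t\big\langle g_r^n,\,c_n\big(L_r(g^n_r+h_r/c_n)-L_r(g_r^n)\big)\psi\big\rangle\,dr.
\end{aligned}
$$

Passing to the limit by (4.4) and Lemma 2.1, we obtain

$$\langle\mathcal R[h]_t,\psi\rangle=\int_0^t\Big(\langle\mathcal R[h]_r-h_r,L_r(f(r))\psi\rangle+\langle h_r,\mathscr L_r\psi\rangle\Big)dr.$$

This deterministic identity holds for every $h\in\mathcal B$, so we may take $h=\eta(\omega)$. Combining it with (3.4) and (4.9) gives (3.6). ∎

**Proof of Theorem 3.6.** In Setting 2.2, take $p=(i,k)$ and $c_n=\sqrt M$, and relate two indices when they have the same $k$. Then (A1) holds with $\Delta_n=N$. We have $g^n=f^N$, and (2.1) gives $\mathcal W_2(f_0^N,f_0)\le CN^{-\alpha/d}$. This verifies (A2), and also (A4) in both parts of the theorem.

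The integral $\int\Phi\,d\pi_n$ is given by the formula defining $\pi^{\bar\epsilon}$, with $\bar\epsilon$ replaced by $\epsilon$ and with $x,y$ replaced by the centres of their cubes. For bounded Lipschitz $\Phi$, the integrand converges whenever $x\ne y$. Dominated convergence gives (A3).

Propositions 3.4 and 3.5 now apply. In (ii), we replace $f^N$ by $f$ using (1.2) and Theorem 3.8(i), whose proof below is independent of the present one. ∎

**Proof of Theorem 3.7.** Take $c_n^2=M\min\{N,\epsilon^{-d}\}$. Relate $(i,k)$ and $(j,k')$ when $k=k'$ and $|x_i-x_j|<2\epsilon$. Then $\Delta_n\le C\max\{1,N\epsilon^d\}$, so $c_n^2\Delta_n\le CMN$.

First consider any sequence of deterministic arrays $(\xi_p)$ that satisfies (A2) and

$$\omega_n:=\frac{c_n^2}{(MN)^2}\sum_{p\sim p'}|\xi_p-\xi_{p'}|\to0.\tag{4.10}$$

Then $g^n_t=S_tf_{MN}(0)$. Condition (A1) holds because uncorrelated jointly Gaussian families are independent.

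To check (A3), let $\Phi$ be bounded and Lipschitz, and put

$$\Psi(x,u,z)=\Phi(x,u,x,u,R(z))-\Phi(x,u,x,u,0).$$

In $\int\Phi\,d\pi_n$, replacing $(x_{p'},\xi_{p'})$ by $(x_p,\xi_p)$, with $\chi_{pp'}$ unchanged, costs $O(\epsilon+\omega_n)$. The points $(x_i-x_j)/\epsilon$ lie in $\lambda_n^{-1}\mathbb Z^d$, where $\lambda_n=\epsilon N^{1/d}$, and $c_n^2/(MN)=(1\vee\lambda_n)^{-d}$. The sites within $2\epsilon$ of $\partial Q$ form a vanishing fraction of all sites. Hence

$$\int\Phi\,d\pi_n=\iint\Psi(x,u,z)\,\nu_{\lambda_n}(dz)\,g_0^n(dx,du)+o(1).$$

The function $\Psi$ is bounded, Lipschitz and zero for $|z|\ge2$, and $\nu_{\lambda_n}\to\nu_\lambda$ vaguely. The inner integral therefore converges uniformly in $(x,u)$, and (A3) holds with $\pi=\tilde\pi^\lambda$. Propositions 3.4 and 3.5 give the asserted limit for all such arrays. In particular they give it when $u(\cdot,0)$ is deterministic.

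Now let the data be random and $M\to\infty$. For bounded continuous $\psi$, the variable $\int\psi\,df_{MN}(0)$ has variance $O(1/M)$ and mean tending to $\int\psi\,df_0$. Thus $f_{MN}(0)\to f_0$ in probability for the bounded Lipschitz distance $d_{BL}$. Also $\mathbb E\omega_n\le C\epsilon^\alpha$. So there are $\gamma_n\to0$ such that, for each $K$, the arrays satisfying

$$d_{BL}(f_{MN}(0),f_0)+\omega_n\le\gamma_n,\qquad\int w^q\,df_{MN}(0)\le K$$

have probability at least $1-C/K-o(1)$. Every sequence of such arrays satisfies (A2) and (4.10), so the convergence in law just proved is uniform over them. The noise is independent of the data. Conditioning on the data and letting $K\to\infty$ proves the convergence.

Finally, suppose that $\tilde\eta^\lambda=0$. Then $G=0$ by (3.6). If a square integrable functional $F$ of $B$ has Wiener chaos components $F_j$, Mehler's formula gives

$$\mathbb E\big[F(B)F(\chi B+\sqrt{1-\chi^2}B')\big]=\sum_{j\ge0}\chi^j\,\mathbb EF_j^2 .$$

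This is positive if $\chi>0$ and $F\ne0$. Since $\nu_\lambda(\{R>0\})>0$, formula (3.7) forces $\sigma\nabla_u\psi=0$ almost everywhere for $f(t)\,dt$, for every $\psi\in\mathcal D$. By Lemma 2.5, $f(t)$ is carried by the open orthant for $t>0$. There $\nabla_u\psi$ can be prescribed locally as any constant vector, so $\sigma=0$ almost everywhere. ∎

**Proof of Theorem 3.8.** (i) Put $F_t(x)=\delta_x\otimes f(t,x)\in\mathcal H$ and $\check f^N(t)=N^{-1}\sum_iF_t(x_i)$. The measures $f^N$ and $\check f^N$ are laws of solutions of (2.5) with the same data and respective inputs $f^N$ and $f$. Since $f^N-f$ takes values in $\mathcal K$, Lemma 2.1(i), the usual estimate and (2.4) give

$$\|f^N(t)-\check f^N(t)\|^2\le C\int_0^t\|f^N(r)-f(r)\|^2dr.$$

The triangle inequality gives $\mathfrak q_N\le C\sup_t\|f^N-f\|$, and Grönwall's lemma gives the reverse bound.

By (2.4) and (2.8), $F_t$ is $\alpha$-Hölder uniformly in $t$. Since $f(t)=\int_QF_t(x)\,dx$, it follows that $\mathfrak q_N\le CN^{-\alpha/d}$. Testing $\check f^N-f$ against $(x^{(1)})^2$ gives $-N^{-2/d}/12$, which proves the lower bound.

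For $\alpha<1$, take $m=1$, $b=0$, $\sigma=1$ and the $\alpha$-Hölder Weierstrass function

$$u(x,0)=\sum_{j\ge0}3^{-j\alpha}\big(1+\cos(2\pi3^jx^{(1)})\big).$$

If $N=3^{ld}$, the lattice average of the $j$-th cosine is $0$ for $j<l$ and $-1$ for $j\ge l$. Testing against $\psi=u$ at $t=0$ gives $\mathfrak q_N\ge C^{-1}3^{-l\alpha}=C^{-1}N^{-\alpha/d}$.

(ii) Sufficiency follows from (i) and Theorem 3.6(i). Conversely, suppose that both centrings lead to $\eta^{\bar\epsilon}$. Both sequences are then tight, so their deterministic difference $\sqrt M(f^N-f)$ is relatively compact. For any limit point $h$, the processes $\eta^{\bar\epsilon}+h$ and $\eta^{\bar\epsilon}$ have the same law. Taking means gives $h=0$, and (i) yields $\sqrt M\,\mathfrak q_N\to0$.

(iii) Let $U$ solve (2.5) with data $(0,u,B)$ and input $f$. Define

$$H_x^\beta(r)=\frac{b^\beta(x,r,U,f(r))-b^\beta(0,r,U,f(r))}{\sigma^\beta(0,r,U,f(r))},\qquad\mathcal Z_x=\exp\Big(\int_0^TH_x\cdot dB-\frac12\int_0^T|H_x|^2dr\Big).$$

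The process $H_x$ and its $x$-derivatives are bounded, uniformly in $u$. Hence $x\mapsto\mathcal Z_x$ is $C^2$ with values in $L^2(\Omega)$, with bounds uniform in $u$. Since $\sigma$ does not depend on $x$, Girsanov's theorem gives

$$F_t(x)=\int J(x,u)\,\mathbb E\big[\mathcal Z_x\,\delta_{x,U(t)}\big]\,\mu(du).$$

For $e>2+d/2$, the map $x\mapsto\delta_{x,v}$ is $C^2$, with derivatives bounded by $Cw(v)^\theta$. Thus $F_t$ is bounded in $C^2(Q;\mathcal H)$, uniformly in $t$. The linear Taylor term at $x_i$ integrates to zero over its cube, so $\mathfrak q_N\le CN^{-2/d}$. ∎

**Proof of Proposition 3.9.** Let $P$ be the fraction of particles starting at $2$, and put $\tau_N=\tau N^{-2/d}/12$. All particles have the same drift, whose initial value is $\mathfrak b=2P-1-\tau_N$.

If $\mathfrak b\ge0$, all particles move and the drift at time $s$ is $\mathfrak b\exp(s)$. If $\mathfrak b<0$, those at zero stay there, and the drift is $\mathfrak b\exp(Ps)$ as long as the others are positive. Since $P\to1/2$ and $\mathfrak b\to0$ in probability, with probability tending to one we have

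$$\langle f_{MN}(t),\psi\rangle=P(\exp(t)-1)\,\mathfrak b^+-(\exp(Pt)-1)\,\mathfrak b^- .$$

The same computation with $P=1/2$ gives $\langle f^N(t),\psi\rangle=-(A-1)\tau_N$ for large $N$, and $\langle f(t),\psi\rangle=0$. As $\sqrt M(2P-1)\to\mathcal N$ in law, (i) follows.

In case (ii), $\mathfrak b<0$ with probability tending to one. The variable in question is then

$$(\exp(Pt)-1)\sqrt M(2P-1)-\tau_N\sqrt M\,(\exp(Pt)-A).$$

The first term converges in law to $(A-1)\mathcal N$. The second is $\tau_N$ times a tight sequence, so it vanishes in probability. ∎
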